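# The cost of clustering data that arrive as a quantum state

Claude

*Autonomous unpublished manuscript*

*Abstract:* A few copies of the state that encodes $M$ vectors in its amplitudes suffice to compare a new vector with their mean. This paper determines how many are needed to cluster them. For a broad class of statistics, the cost is $\Theta(M^{1-1/s})$ copies, or $\Theta(M^{(2^{s-1}-1)/(2^s-1)})$ calls to a preparation unitary, where $s$ is the least integer such that the moments up to order $2s$ fix the answer. The upper bounds are independent of the dimension. For estimating the $k$-means cost to accuracy $\epsilon$, we show that $s=\Theta(\epsilon^{-1/2})$ at fixed $k$ and $s=\Theta(\log k)$ at fixed $\epsilon$. For recognizing data that consist of $k$ tight clusters, $s=\lceil k/2\rceil$ exactly.

&nbsp;

Many quantum learning algorithms begin by packing $M$ vectors of dimension $N$ into a state of about $\log MN$ qubits. Lloyd, Mohseni and Rebentrost [1] used such a state to measure the distance from a vector to the mean of a cluster. They also proposed a quantum $k$-means algorithm, and argued that the small number of qubits handed over protects the owner of the data. Their two algorithms use the data differently. The first needs only the state. The second asks the memory for vectors by address, as do later quantum and classical algorithms [2-5].

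A user who chooses addresses can single out any record. Suppose the owner refuses such queries. Can the data be clustered from the state alone, or from a black box that prepares it? The same question arises when the data are the output of another quantum subroutine.

This paper shows that they can be, at a cost polynomial in $M$, and finds the exponent. A user with $o(\sqrt M)$ copies learns only the mean and covariance of the population. Higher moments then become available two orders at a time. The $k$-means cost requires $M^{1-\Theta(\sqrt\epsilon)}$ copies for fixed $k\ge2$, and $M^{1-\Theta(1/\log k)}$ copies for fixed accuracy $\epsilon<1/2$. With addressed queries, the cost of the same task is independent of $M$.

Copies of a state are known to be weaker than classical sample-and-query access [6], and to be of little help in estimating support size [7]. For preparation unitaries, the closest results concern quantum sampling [8,9] and the entrywise product of two flat states [9], where the scale $M^{1/3}$ appears. Our exponents for calls are those of multi-collision finding [10,11]. We borrow that algorithm, and our lower bound adapts the idea of recording queries [11,12]. Moment matching is a classical method [13] that has been extended to quantum queries of classical oracles [14]. That $s$ photons carry moments of order $2s$ is familiar in optical imaging [15]. What is new here is the two-sided, dimension-free classification of estimation problems, and the number of moments that $k$-means requires.

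*Data preparation and access:*

Let $v_1,\dots,v_M$ be unit vectors in $\mathbb R^N$, with empirical distribution $\mu_V$. Adjoin a basis state $|0\rangle$ as a phase reference, and put
$$|w(v)\rangle=\frac{|0\rangle+|v\rangle}{\sqrt2},\qquad |W\rangle=\frac1{\sqrt M}\sum_j|j\rangle|w(v_j)\rangle .\tag1$$
Up to an isometry that does not depend on the data, this is the state used for cluster assignment in [1].

The user receives either $d$ *copies* of $|W\rangle$, or $T$ *calls* to a unitary $U$ with $U|\emptyset\rangle=|W\rangle$. Calls may be controlled or inverted, and the algorithm must work for every such $U$. All other operations are free, and the success probability is $2/3$. Parameters such as $k$ and $\epsilon$ are held fixed as $M\to\infty$. Define
$$\gamma_s=\frac{2^{s-1}-1}{2^s-1}=0,\ \tfrac13,\ \tfrac37,\ \dots\qquad(s=1,2,3,\dots).$$
We say that *level $s$ suffices* if $O(M^{1-1/s})$ copies suffice, and so do $O(M^{\gamma_s})$ calls, with constants independent of $N$. *Level $s$ is necessary* if both bounds hold with $\Omega$ in place of $O$ for all sufficiently large $N$.

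Two distributions *agree to order $r$* if they give the same integral to every polynomial of degree at most $r$. We write $K(\mu)=\int vv^T d\mu$.

*What the data state reveals:*

For the two kinds of access, respectively, set
$$\lambda_r=\binom dr M^{1-r},\qquad \lambda_r=M\left(\frac{\pi T}{M}\right)^{2-2^{1-r}}.\tag2$$

**Theorem 1.** *Let $s\ge2$, and let $\mu,\nu$ be distributions on the unit sphere that agree to order $2s-2$. Draw the vectors independently from $\mu$, or independently from $\nu$. For a suitable choice of preparation unitaries, the two averaged final states of any algorithm are within trace distance $2\sqrt{\lambda_s}$. Hence level $s$ is necessary to tell $\mu$ from $\nu$.*

We give the proof for copies here and the proof for calls in the supplementary material. Purify the random data by regarding the user's state as a vector-valued function in $L^2(\mu)^{\otimes M}$ or $L^2(\nu)^{\otimes M}$. Polynomials of degree below $s$ have the same inner products in $L^2(\mu)$ and $L^2(\nu)$. We can therefore embed both spaces in one Hilbert space so that each such polynomial is represented by the same vector.

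Expand $|W\rangle^{\otimes d}$ over index tuples $(j_1,\dots,j_d)$. The terms are orthogonal and have equal norm. A term in which no index occurs $s$ times has degree below $s$ in every $v_j$, so it is the same vector in both experiments. The other terms have total weight at most $\lambda_s$, by a union bound. The purifications thus have overlap at least $1-2\lambda_s$, which gives the claim. ∎

In the other direction, level $s$ suffices to produce a copy of
$$\sigma_s=\frac1M\sum_j\big(|w(v_j)\rangle\langle w(v_j)|\big)^{\otimes s}.\tag3$$
Given copies, measure all the indices. The number $Z$ of $s$-subsets with equal indices has $\mathbb EZ=\lambda_s$ and $\mathbb EZ^2\le\lambda_s^2+\lambda_s(1+d/M)^s$. So for some $d=O(M^{1-1/s})$, an index occurs $s$ times with probability at least $1/2$. Choose such an index at random. By symmetry it is uniform, and we obtain $\sigma_s$.

Given calls, we follow [10,11]. For a known set $J$ of indices, exact amplitude amplification [16] returns a uniform $j\in J$, together with $|w(v_j)\rangle$, in $O(\sqrt{M/|J|})$ calls. Let $\tau=M^{\gamma_s}$ and $t_r=\lceil M(\tau/M)^{2-2^{1-r}}\rceil$. Then $t_0=M$, $t_s=1$, and $t_r\le t_{r-1}/2$ for large $M$. In round $r$, draw $t_r$ distinct indices from those kept in round $r-1$, and store the states obtained. Each round costs $O(t_r\sqrt{M/t_{r-1}})=O(\tau)$ calls. The last index is uniform and comes with $s$ copies of its state.

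The entries of $\sigma_s$ contain the moments up to order $2s$, but reading them out would have a cost that grows with $N$. We measure their contractions instead. For a multigraph $G$, draw an independent $x_a\sim\mu$ at each vertex, and define
$$t_G(\mu)=\mathbb E\prod_{ab\in E(G)}\langle x_a,x_b\rangle .\tag4$$
Suppose $G$ has $n$ vertices, no loops, and maximum degree at most $2s$. Orient it so that all in-degrees and out-degrees are at most $s$. To do this, pair up the odd vertices by temporary edges and follow Euler tours.

Give each vertex the $s$ registers of one copy of $\sigma_s$. Assign to each edge $a\to b$ a source register at $a$ and a target register at $b$, using no register twice as a source or twice as a target. Let $O_G$ project every source onto the complement of $|0\rangle$ and every other register onto $|0\rangle$. It then moves each source to its target and fills the remaining registers with $|0\rangle$. This operator has norm at most one, and
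$${\rm tr}\big(O_G\,\sigma_s^{\otimes n}\big)=2^{-sn}\,t_G(\mu_V).\tag5$$
By measuring its Hermitian part, we estimate $t_G(\mu_V)$ to any fixed accuracy from a number of copies of $\sigma_s$ that is independent of $M$ and $N$.

*Estimating a statistic:*

Let $F$ be a bounded real function of distributions on the unit ball of $\mathbb R^N$, defined for all $N$. Call $F$ *stable* if it has three properties.

(a) It is unchanged by linear isometric embeddings.

(b) It is weakly continuous for each $N$.

(c) It is insensitive to directions of small variance: for every orthogonal projection $P$,
$$|F(\mu)-F(P\mu)|\le\omega\big(\|P^\perp K(\mu)P^\perp\|\big),$$
where $\omega$ is nondecreasing and $\omega(\theta)\to0$ as $\theta\to0$.

The uncertainty left by the low moments is
$$\Delta_F(s)=\sup\{|F(\mu)-F(\nu)|:\ \mu,\nu\text{ agree to order }2s\},\tag6$$
where the supremum runs over all dimensions.

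**Theorem 2.** *Let $F$ be stable, and consider estimating $F(\mu_V)$ to within $\epsilon$. If $\Delta_F(s)<2\epsilon$, then level $s\geq1$ suffices. If $\Delta_F(s-1)>2\epsilon$, then level $s\ge2$ is necessary.*

The upper bound rests on the following fact, proved in the supplementary material.

**Lemma.** *For every $s\geq1$ and $\eta>0$ there are $\delta>0$ and a finite set $\mathcal G$ of loopless multigraphs of maximum degree at most $2s$ with this property. In any dimensions, if $|t_G(\mu)-t_G(\nu)|\le\delta$ for all $G\in\mathcal G$, then $|F(\mu)-F(\nu)|\le\Delta_F(s)+\eta$.*

Choose $\eta<2\epsilon-\Delta_F(s)$, and use (5) to estimate each $t_G(\mu_V)$, $G\in\mathcal G$, to within $\delta/2$. On the distributions consistent with these estimates, $F$ ranges over an interval of length less than $2\epsilon$. Output its midpoint.

For the lower bound, take $\mu,\nu$ that agree to order $2s-2$ and have $|F(\mu)-F(\nu)|>2\epsilon$. Lift both to a sphere by
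$$v\mapsto\big(v,\sqrt{1-|v|^2}\,z\big),$$
with $z$ uniform on the unit sphere of $\mathbb R^n$. Consider a monomial of degree $a$ in the old coordinates and degree $b$ in the new ones. Its average over $z$ vanishes for odd $b$, and is a polynomial of degree at most $a+b$ in $v$ for even $b$. So the lifts still agree to order $2s-2$. By (c), lifting changes $F$ by at most $\omega(1/n)$, which preserves the gap for large $n$. By (b) and the law of large numbers, an estimator would tell the two lifts apart. Theorem 1 now applies. ∎

Moreover, $\Delta_F(s)\to0$. Distributions that agree to order two share $K$, whose $(m+1)$th eigenvalue is at most $1/m$. Property (c) therefore reduces to dimension $m$ at a cost of $2\omega(1/m)$, and there compactness and the Weierstrass theorem apply. Consequently, for all but countably many $\epsilon$, Theorem 2 gives the complexity up to a constant factor, and no other exponents occur.

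*Unsupervised learning:*

For centres $c_1,\dots,c_k$, write $\ell_a(v)=2\langle v,c_a\rangle-|c_a|^2$. On the sphere, the $k$-means cost $\min_c\int\min_a|v-c_a|^2d\mu$ equals $1-\Gamma_k(\mu)$, where
$$\Gamma_k(\mu)=\max_{c}\int\max_a\ell_a\,d\mu=\max_{S_1,\dots,S_k}\sum_a\frac{\big|\int_{S_a}v\,d\mu\big|^2}{\mu(S_a)} .\tag7$$
The last maximum is over partitions, and the centres may be taken in the unit ball. The first expression gives (a) and (b). By Cauchy–Schwarz, $|\int_SP^\perp v\,d\mu|^2\le\mu(S)\|P^\perp KP^\perp\|$, so the second gives (c) with $\omega(\theta)=k\theta$. Write $\Delta_k$ for $\Delta_{\Gamma_k}$. Since $\Delta_1(1)=0$, questions about a single mean lie at level one, in agreement with [1]. Two clusters behave differently.

**Theorem 3.** *There is an absolute constant $C$ such that, for $k\ge2$ and $s\ge1$,*
$$\frac{4}{3(2s+k)^2}\le\Delta_k(s)\le C\min\left\{\frac{k^5}{s^2},\ \sqrt{\frac{\log k}{s}}\right\}.\tag8$$
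*For every $\eta\in(0,1)$ there is $c_\eta>0$ such that $\Delta_k(s)\ge1-\eta$ whenever $s\le c_\eta\log k$.*

Together with Theorem 2, this gives the cost of estimating the $k$-means objective.

| Regime | Copies | Calls |
|---|---|---|
| $k\ge2$ fixed, $\epsilon$ small | $M^{1-\Theta(\sqrt\epsilon)}$ | $M^{1/2-2^{-\Theta(1/\sqrt\epsilon)}}$ |
| $\epsilon<1/2$ fixed, $k$ large | $M^{1-\Theta(1/\log k)}$ | $M^{1/2-k^{-\Theta(1)}}$ |

The upper bounds in (8) are proved in the supplementary material. The quadratic rate is faster than the rate $1/s$ at which polynomials approximate a kink. The reason is that an optimal clustering keeps mass away from its boundaries.

For the lower bound in (8), let $n$ be the least multiple of $k$ above $2s$. The uniform distributions on the circle and on the regular $n$-gon agree to order $n-1$. A subset of the circle of measure $t/\pi$ has $|\int v\,d\mu|\le(\sin t)/\pi$. For the circle, therefore, $\Gamma_k\le\pi^{-1}\max\sum_ag(t_a)$, where $g(t)=\sin^2t/t$ and $\sum_at_a=\pi$.

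This sum is largest at equal $t_a$. For $k=2$, that follows from $\sin t\le4t(\pi-t)/\pi^2$. For $k\ge3$, note that $g(t)=\int_0^1\sin(2ty)\,dy$ is concave on $[0,\pi/2]$, that $g(t)\le g(\pi/2)$ beyond this interval, and that $g'(\pi/k)\ge0$. The tangent at $\pi/k$ thus dominates $g$ on $[0,\pi]$. Hence the circle has $\Gamma_k\le k^2\sin^2(\pi/k)/\pi^2$.

Cutting the polygon into $k$ equal arcs gives
$$\Gamma_k\ge\frac{k^2\sin^2(\pi/k)}{n^2\sin^2(\pi/n)}\ge k^2\sin^2(\pi/k)\left(\frac1{\pi^2}+\frac1{3n^2}\right).$$
The difference is at least $4/(3n^2)$, and $n\le2s+k$.

For the last claim of Theorem 3, take $n=\lceil2\ln k/\eta\rceil$ and the uniform distribution on $\{\pm1\}^n/\sqrt n$. Every unit projection is subgaussian with variance parameter $1/n$. So the mean of a set of measure $p$ has squared length at most $2\ln(1/p)/n$, and (7) gives $\Gamma_k\le2\ln k/n\le\eta$.

Now let $m=\lfloor\log_2k\rfloor$. If $s\le c_\eta\log k$, then $\sum_{i<2s}\binom ni<2^m$. We can thus greedily choose $n$ vectors in $\mathbb F_2^m$ of which any $2s$ are linearly independent. The code with these columns has at most $k$ words and is $2s$-wise uniform, as in [17]. It agrees with the cube to order $2s$, and has $\Gamma_k=1$. ∎

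The same example shows that good centres are hard to find. Draw the data from a random coset of the code, so that the optimal cost is zero. If $\lambda_{s+1}=o(1)$, Theorem 1 makes the output asymptotically independent of the coset. The cost of fixed centres, averaged over cosets, is their cost on the cube. The output therefore has expected cost at least $1-\eta-o(1)$. A single centre at the origin has cost $1$.

For tight clusters we can determine the level exactly.

**Theorem 4.** *Fix $k$ and $0<\epsilon<8/(k+1)^3$, and let $s=\lceil k/2\rceil$. For some $\delta>0$, level $s$ suffices to distinguish $k$-means cost at most $\delta$ from cost at least $\epsilon$. For $k\ge3$, level $s$ is necessary even when $\delta=0$, and hence for approximating the cost within any factor.*

For necessity, the regular $k$-gon and $(k+1)$-gon agree to order $k-1\ge2s-2$. The first has cost zero. Two vertices of the second must share a centre, and they are at least $4/(k+1)$ apart, so its cost is at least $8/(k+1)^3$. Apply Theorem 1.

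For sufficiency, project $k+1$ copies of $\sigma_s$ onto their antisymmetric subspace, as in rank testing [18]. This succeeds with probability $\mathbb E D/(k+1)!$. Here $D$ is the Gram determinant of the states $|w(x_a)\rangle^{\otimes s}$, for $k+1$ independent data points $x_a$.

If the cost is at most $\delta$, use the fact that some two points $x_a,x_b$ share a centre. For these,
$$D\le1-\big(1-|x_a-x_b|^2/4\big)^{2s}\le s|x_a-x_b|^2/2 .$$
This is at most $s$ times the total squared distance of the $k+1$ points to their centres. So $\mathbb ED\le s(k+1)\delta$.

If the cost is at least $\epsilon$, each new point has squared distance at least $\epsilon/2$ from all earlier ones with probability at least $\epsilon/8$. All $k+1$ points are then separated with probability at least $(\epsilon/8)^k$.

Distinct points have $D>0$. To see this, single out one point and cover the other $k\le2s$ by $s$ pairs. A line meets the sphere at most twice, so for each pair some affine function vanishes on the pair but not at the chosen point. The product of these functions is a linear functional of $|w(x)\rangle^{\otimes s}$ that isolates the chosen point.

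The points span at most $k+1$ dimensions, so compactness bounds $D$ below on separated configurations. Thus $\mathbb ED\ge c(k,\epsilon)>0$, and we may take $\delta=c(k,\epsilon)/(2s(k+1))$. ∎

*Extension to other metrics and oracles:*

The polynomial metrics suggested in [1] fit the same scheme. Under the feature map $v\mapsto v^{\otimes q}$, the squared length of the centroid is $F(\mu)=\mathbb E\langle x,x'\rangle^q$. This is stable, because $\mathbb E\langle P^\perp x,P^\perp x'\rangle^2\le\|P^\perp KP^\perp\|$, and it is fixed by the moments of order $q$. Its values on the circle and on the regular $q$-gon differ by $2^{1-q}$. For $q\ge3$ and $\epsilon<2^{-q}$, its level is therefore exactly $\lceil q/2\rceil$.

The proof for calls uses only that the oracle is generated by $L-L^\dagger$, where $L=M^{-1/2}\sum_j|j\rangle B(v_j)$ with $B$ affine and $\|B(v)\|\le1$. Taking $B(v)=\langle v|$ makes $L$ the data matrix divided by its Frobenius norm. The same lower bounds then hold for the total time of controlled evolution under that matrix.

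*Discussion:*

With addressed queries, $\sigma_s$ costs just $s$ queries: choose $j$ at random and request it $s$ times. The whole dependence on $M$ found here is therefore the price of not being able to ask for the same record twice. The results do not contradict [1], whose unsupervised algorithm has that ability. They show that it cannot be dispensed with.

They also give the privacy remark of [1] a precise form. An owner who supplies $o(\sqrt M)$ copies permits nearest-mean classification, while populations with the same mean and covariance remain indistinguishable.

Two points are left open. The constant in the upper bound of Theorem 2 comes from compactness, and we have bounded neither it nor the number of gates. Theorem 3 is sharp in $k$ and in $\epsilon$ separately, but does not determine their joint dependence.

*References:*

[1] S. Lloyd, M. Mohseni, P. Rebentrost, arXiv:1307.0411.

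[2] E. Tang, *Phys. Rev. Lett.* **127**, 060503 (2021).

[3] I. Kerenidis, J. Landman, A. Luongo, A. Prakash, NeurIPS (2019); arXiv:1812.03584.

[4] A. Cornelissen, J.F. Doriguello, A. Luongo, E. Tang, arXiv:2308.09701.

[5] R. Jaiswal, arXiv:2308.08167.

[6] J. Cotler, H.-Y. Huang, J.R. McClean, arXiv:2112.00811.

[7] F.G. Jeronimo, N. Magrafta, J. Slote, P. Wu, arXiv:2411.15148.

[8] W. Kretschmer, arXiv:2008.08721.

[9] K. Bhateja, M. Esmaili, A. Mantri, arXiv:2610.06721.

[10] A. Hosoyamada, Y. Sasaki, S. Tani, K. Xagawa, 'Improved quantum multicollision-finding algorithm,' PQCrypto (2019).

[11] Q. Liu, M. Zhandry, 'On finding quantum multi-collisions,' EUROCRYPT (2019).

[12] M. Zhandry, 'How to record quantum queries, and applications to quantum indifferentiability,' CRYPTO (2019).

[13] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith, *SIAM J. Comput.* **39**, 813 (2009).

[14] C. Kayal, F. Magniez, S. Sen, D. Szabó, arXiv:2611.05117.

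[15] M. Tsang, *Phys. Rev. A* **99**, 012305 (2019); S. Zhou, L. Jiang, *Phys. Rev. A* **99**, 013808 (2019).

[16] G. Brassard, P. Høyer, M. Mosca, A. Tapp, arXiv:quant-ph/0005055.

[17] N. Alon, L. Babai, A. Itai, *J. Algorithms* **7**, 567 (1986).

[18] R. O'Donnell, J. Wright, 'Quantum spectrum testing,' STOC (2015).

[19] H. Weyl, *The Classical Groups*, Princeton University Press (1939).

[20] S. Graf, H. Luschgy, *Foundations of Quantization for Probability Distributions*, Springer (2000).

[21] R.A. DeVore, G.G. Lorentz, *Constructive Approximation*, Springer (1993).

&nbsp;

*Supplementary material:*

*Theorem 1 for calls.* Take $|\emptyset\rangle$ orthogonal to the data space, and let
$$U=e^{\pi A/2},\qquad A=L-L^\dagger,\qquad L=|W\rangle\langle\emptyset| .$$
Defer all measurements. The algorithm then evolves under $A$ for total time $\pi T/2$, interrupted by unitaries that do not depend on the data. Controls and inversions tensor $L$ with a diagonal operator with entries $0,\pm1$, which we absorb into $L$. Thus
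$$L=M^{-1/2}\sum_j|j\rangle B_j,$$
where $B_j$ is affine in $v_j$, independent of the other vectors, and of norm at most one.

Purify the data as before, and let $\xi$ be the joint state. In the variable $v_j$, let $P^j_r$ project onto the orthogonal complement of the polynomials of degree below $r$. Put $N_r=\sum_jP_r^j$, so that $N_0=M$. Data-independent unitaries commute with $N_r$, and initially $\langle N_r\rangle=0$ for $r\ge1$.

For a projection $P$, the commutator $[P,B]=PB(1-P)-(1-P)BP$ has norm at most $\|B\|$. Since $B_j$ raises the degree by at most one, $[P^j_{r+1},B_j]$ annihilates functions of degree below $r$ in $v_j$. The states $|j\rangle$ are orthogonal, so
$$\|[N_{r+1},L]\xi\|^2=\frac1M\sum_j\|[P^j_{r+1},B_j]\xi\|^2\le\frac{\langle N_r\rangle}M .\tag{S1}$$
It follows that
$$\frac{d}{dt}\langle N_{r+1}\rangle=2\,{\rm Re}\langle[N_{r+1},L]\rangle\le2\sqrt{\langle N_r\rangle/M}.$$
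The numbers (2) satisfy $\lambda_0=M$ and $\lambda_{r+1}=\pi T\sqrt{\lambda_r/M}$. By induction, $\langle N_r\rangle\le\lambda_r$ throughout the computation.

Let primes refer to $\nu$. Place both experiments in the common Hilbert space of the main text, extending $B_j$ and $B_j'$ by zero outside their own spaces. These two operators agree on polynomials of degree below $s-1$. So for any $\zeta$,
$$\|(L-L')\zeta\|\le2\sqrt{\langle\zeta|N_{s-1}|\zeta\rangle/M}.$$
Hence
$$\left|\frac d{dt}\langle\xi'|\xi\rangle\right|=|\langle\xi'|(A-A')\xi\rangle|\le\|(L-L')\xi\|+\|(L-L')\xi'\|\le4\sqrt{\lambda_{s-1}/M}.\tag{S2}$$
Integration gives $|1-\langle\xi'|\xi\rangle|\le2\lambda_s$, so the trace distance is at most $2\sqrt{\lambda_s}$. A constant value of $\lambda_s$ requires $T=\Omega(M^{\gamma_s})$. ∎

*Proof of the Lemma.* Suppose it fails. Then there are $\mu_n,\nu_n$ with $|F(\mu_n)-F(\nu_n)|>\Delta_F(s)+\eta$, while $t_G(\mu_n)-t_G(\nu_n)\to0$ for every loopless $G$ of maximum degree at most $2s$.

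By (a), we may assume that $K(\mu_n)$ and $K(\nu_n)$ are diagonal with nonincreasing entries, padded with zeros. The $i$th entry is at most $1/i$. Pass to a subsequence along which the entries converge, to $\kappa_i$ and $\kappa_i'$, and along which the marginals on the first $m$ coordinates converge weakly for every $m$.

For a cycle of length $r\ge2$, we have $t_G={\rm tr}K^r$. Dominated convergence gives $\sum_i\kappa_i^r=\sum_i\kappa_i'^{\,r}$ for all $r\ge2$, and so $\kappa=\kappa'$.

Choose $\theta>0$, different from every $\kappa_i$, with $2\omega(\theta)<\eta$. Let $P$ project onto the $m$ coordinates with $\kappa_i>\theta$. For large $n$, a fixed interval around $\theta$ contains no eigenvalue of either matrix. Thus
$$P=\varphi(K(\mu_n))=\varphi(K(\nu_n))$$
for one continuous function $\varphi$ on $[0,1]$ that vanishes near zero.

Approximate $\varphi$ uniformly by polynomials without constant term. Replacing a factor $\langle x_a,x_b\rangle$ in (4) by $\langle x_a,K^rx_b\rangle$ amounts to subdividing that edge with $r$ new vertices of degree two. Hence
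$$t_G(P\mu_n)-t_G(P\nu_n)\to0\tag{S3}$$
for every $G$ of maximum degree at most $2s$. Loops are now allowed, because subdivision removes them.

Let $\mu,\nu$ be the limits of $P\mu_n,P\nu_n$ in $\mathbb R^m$. The first fundamental theorem for the orthogonal group [19] states that every $O(m)$-invariant polynomial in a tuple of tensors is a linear combination of complete contractions. For the moment tensors of orders $1,\dots,2s$, those contractions are exactly the $t_G$ in (S3). Invariant polynomials separate the orbits of a compact group. So, after an orthogonal transformation, $\mu$ and $\nu$ agree to order $2s$, and $|F(\mu)-F(\nu)|\le\Delta_F(s)$. By (b) and (c),
$$\limsup_n|F(\mu_n)-F(\nu_n)|\le\Delta_F(s)+2\omega(\theta),$$
a contradiction. ∎

*The bound $k^5/s^2$.* Let $\mu,\nu$ agree to order $2s$. Take optimal centres $c_a$ for $\mu$, discard duplicates, and let $S_a$ be their Voronoi cells. Optimality gives $\int_{S_a}(v-c_a)\,d\mu=0$.

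For $a\ne b$, let $D=|c_a-c_b|$. The function $h=(\ell_a-\ell_b)/(2D)$ is the signed distance to the bisector, and is nonnegative on $S_a$. We claim that
$$\mu\{v\in S_a:h(v)\le t\}\le8t/D.\tag{S4}$$
This is a quantitative form of the fact that optimal boundaries carry no mass [20]. Let $p$ be the left side. Reassigning that set to $c_b$ raises the cost by at most $2Dtp$. Next move $c_b$ a distance $y$ towards $c_a$. In that direction, each reassigned point lies at least $D/2$ beyond $c_b$, while the old cell has mean displacement zero. So the move changes the cost by at most $y^2-ypD$. With $y=pD/2$, optimality requires $2Dtp\ge p^2D^2/4$, which is (S4).

Let $x$ be the projection of $v$ onto the span of the centres, with at most $k$ orthonormal coordinates $x_i=\cos\theta_i$. Define a random point $x'$ by $x_i'=\cos(\theta_i+\phi_i)$. The $\phi_i\in[-\pi,\pi]$ are independent, with the Jackson density [21] proportional to
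$$\left(\frac{\sin(n\phi/2)}{\sin(\phi/2)}\right)^6,\qquad n=\Big\lfloor\frac{2s-1}{3k}\Big\rfloor+1 .$$
This density is an even trigonometric polynomial of degree $3(n-1)$, with fourth moment $O(n^{-4})$. Thus $\mathbb E|x'-x|^4\le\rho^4$, where $\rho^2=O(k/n^2)=O(k^3/s^2)$.

Let $p_b(v)$ be the probability that $x'$ lies in cell $b$. It is a polynomial of degree at most $3(n-1)$ in each $x_i$. Therefore $Q=\sum_bp_b\ell_b$ has degree at most $2s$, and $Q\le\max_a\ell_a$ on the ball.

For $v\in S_a$, reaching cell $b$ requires $|x'-x|\ge h(v)$. So $h\,p_b\le\min\{\rho,\rho^4/h^3\}$. This bound is nonincreasing in $h$, and (S4) gives
$$\int_{S_a}p_b(\ell_a-\ell_b)\,d\mu\le2D\cdot\frac8D\int_0^\infty\min\{\rho,\rho^4/h^3\}\,dh=24\rho^2 .$$
Summing over pairs,
$$\Gamma_k(\nu)\ge\int Q\,d\nu=\int Q\,d\mu\ge\Gamma_k(\mu)-24k^2\rho^2 .\tag{S5}$$
Exchanging $\mu$ and $\nu$ completes the proof. ∎

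*The bound $\sqrt{\log k/s}$.* Let $f=\max_a\ell_a$, for centres in the unit ball. It suffices to approximate $f$ uniformly on the ball, to within $O(\sqrt{\log k/s})$, by a polynomial of degree $2s$.

Let $z$ be a standard Gaussian vector, and put $\beta^2=2e/s$. The standard bound on the maximum of $k$ Gaussians gives
$$|\mathbb Ef(v+\beta z)-f(v)|=O(\beta\sqrt{\log k}),\qquad \|f(\beta z)\|_2\le1+O(\beta\sqrt{\log k}).$$
Shifting the Gaussian and expanding in Hermite polynomials,
$$\mathbb Ef(v+\beta z)=\mathbb E\Big[f(\beta z)\,e^{\langle z,v\rangle/\beta-|v|^2/2\beta^2}\Big]=\sum_{r\ge0}\frac{\mathbb E[f(\beta z)H_r(z,v)]}{\beta^r\,r!}.\tag{S6}$$
Here $H_r(z,v)=|v|^r{\rm He}_r(\langle z,v\rangle/|v|)$ is a homogeneous polynomial of degree $r$ in $v$, with $\mathbb EH_r^2=r!\,|v|^{2r}$.

For $r>2s$ and $|v|\le1$, Cauchy–Schwarz bounds the $r$th term by
$$\|f(\beta z)\|_2\,\frac{\beta^{-r}}{\sqrt{r!}}\le2^{-r}\|f(\beta z)\|_2 .$$
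Truncating (S6) at degree $2s$ therefore adds an error of at most $4^{-s}\|f(\beta z)\|_2$. The total error is $O(\sqrt{\log k/s})$, as required. ∎
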